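\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Cr}{Cr}
\begin{document}

\title{Engrams Written by a Planar Random Wave: Percolation Threshold, Action of a Shape and Branched Straight Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gosselin and Lotz proposed that interfering waves of neural activity bind the cells lying at their maxima, and that the resulting engrams are sets of branched lines. We prove this for large engrams in a definite version of their mechanism. The sheet is planar, the wave is undamped, has one frequency and is taken in the Gaussian limit of many sources, and new connections do not act back on it. Cells where the amplitude exceeds a level $\ell$ are linked within a finite range. The model has a sharp percolation threshold $\ell_c$. For every $\ell>\ell_c$, each subsequential scaling limit of an engram conditioned to be large is carried, up to zero length, by countably many straight lines. The sum $\cS$ of the square roots of its lengths on these lines is bounded. Following a finite network of segments on distinct lines at scale $R$ has probability $\exp(-\Theta(\cS\sqrt R))$. For a circular arc, or a curve of infinite length, the coefficient of $\sqrt R$ diverges as the tolerance tends to zero. In a typical sheet of radius $N$, the longest engrams have diameter of order $(\log N)^2$ and the same rectilinear form.
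\end{abstract}

\section{Introduction}

A memory trace, or engram, is usually pictured as a set of cells whose mutual connections have been reinforced. If the cells are selected by waves travelling through the tissue, the geometry of this set should follow from the wave equation. Gosselin and Lotz \cite{GL} reach such a mechanism from a field theory of neurons and connectivities. Many sources emit waves of activity, the cells at the points of constructive interference bind together, and a connected group can later be reactivated from one of its members. They suggest that, when weak connections are discarded, the groups take the form of ``branched lines''. Their argument is qualitative, and it leaves open how far these groups extend and why they should look like lines.

This paper answers both questions in a planar sheet, for the Gaussian wave produced by many distant sources of one frequency. We neglect damping and the feedback of the new connections on the wave. A cell is selected when the amplitude at its position is at least $\ell$, and selected cells are linked when their distance is at most $r$. The wave is isotropic, and the linking rule makes no reference to alignment.

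We first show that there is a sharp threshold $\ell_c\in(0,\infty)$, below which an unbounded engram exists (Theorem \ref{th1}). The other results hold for every $\ell>\ell_c$. They are governed by an action defined on compact connected sets $K$:
\[
\cS(K)=\sum_{\text{lines }D}\sqrt{\text{length of }K\cap D},
\]
with $\cS(K)=\infty$ unless countably many lines cover $K$ up to zero length. The cost, in logarithmic probability, for an engram to follow $K$ closely at scale $R$ is asymptotically at least $\alpha_-\cS(K)\sqrt R$. For a finite network of segments on distinct lines it is at most $\alpha_+\cS(K)\sqrt R$ (Theorem \ref{th2}). The constants $\alpha_\pm$ are explicit functions of $\ell$, $\ell_c$ and $r$.

It follows that every scaling limit of an engram conditioned to be large has finite action (Theorem \ref{th3}). It has finite length, and all of this length lies on straight lines. The same holds without conditioning for the longest engrams of a large sheet, and every network of small enough action is followed somewhere in that sheet (Theorem \ref{th4}).

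The reason is that a beam of width $\sqrt R$ stays collimated over a length $R$, so that the same energy serves every cell of a segment. The main work is to prove that no other connected arrangement shares energy as efficiently, however irregular it is at small scales (Proposition \ref{align}).

Section 2 reviews related work. Part I sets up the model in Section 3. Part II treats the threshold in Section 4 and the action in Section 5. Part III describes large engrams in Sections 6 and 7, and extends the results to associated signals in Section 8. Section 9 concludes. The longer derivations are in four appendices.

\section{Literature review}

A first line of work concerns memories written by waves. It goes back to Beurle \cite{Beu} and van Heerden \cite{vH}; see \cite{BN} for a recent holographic model. The selection of connections by oscillating or travelling inputs is analysed in \cite{Ker,Rei}. These studies describe weights and retrieval. Our question, taken from \cite{GL}, concerns the shape of a connected group of selected cells.

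A second line concerns Berry's random wave \cite{Ber}. O'Connor, Gehlen and Heller \cite{OGH} observed that its plots display nearly straight ridges. Tacy \cite{Tac} studies them through concentration along lines, and Gass, Peccati and Stecconi \cite{GPS} through large-scale fluctuations of observables. We know of no earlier theorem showing that connected components of a random wave have rectilinear scaling limits. Our result concerns exceptionally large components, and we do not claim that it accounts for all the visible ridges.

A third line is the percolation of Gaussian fields. Percolation of wave intensity was studied in physics by Weinrib \cite{Wei}. For the real random wave, Muirhead, Rivera and Vanneuville \cite{MRV} locate the threshold using self-duality, which the amplitude does not have, and bound subcritical crossing probabilities by $Ce^{-c\sqrt{\log R}}$. Muirhead \cite{Mui} proves a general decoupling inequality that applies to such waves. Exact decay rates are known for the three-dimensional free field \cite{GRS} and for a class of regularly varying covariances \cite{MS}, where they are given by a capacity. For a positive covariance decaying like $|x|^{-1/2}$, all bounded curves have capacities of the same order. Our covariance has this decay but oscillates, and the oscillation singles out straight lines.

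Several tools come from earlier work. Lemma \ref{gauss}(a) is a version of the inequality of \cite{Mui}. Lemma \ref{gauss}(b) uses Chatterjee's superconcentration argument \cite{Cha}, and its use in place of positive association follows \cite{MRV}. The renormalization is of the type in \cite{RS}, and Cantor subsets of curves are used in \cite{AB}. The beams are Knapp's example from Fourier restriction theory, and the estimate by absolute values on which Proposition \ref{align} improves goes back to Mattila \cite{Mat}. The four-point cancellation in Appendix 3 is Dolgopyat's idea, as used for fractal uncertainty principles in \cite{DJ,BLT}. Those works assume non-degeneracy at every scale. We cannot assume it here, and we use a martingale argument to identify where it fails.

\part*{Part I. A model of engrams written by interference}

We fix a version of the mechanism of \cite{GL}. All theorems below concern this model.

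\section{Source-induced activity and connected cells}

\subsection{The wave}

In \cite{GL}, small fluctuations $\Omega$ of the activity obey an equation of the form
\[
c_0\Omega+c_1\partial_t^2\Omega-c_2\nabla^2\Omega=J,
\]
where $J$ describes the sources. We place the cells in $\mathbb R^2$ and take the propagating case $c_0,c_1,c_2>0$. If the sources share a frequency above the cut-off, the complex amplitude $u$ solves $\nabla^2u+u=0$ away from them, in a suitable unit of length. A distant source contributes a plane wave. For many sources with independent uniform directions and phases, the central limit theorem leads to the smooth, centred, circular complex Gaussian field with
\[
\EE\,u(x)\overline{u(y)}=J_0(|x-y|).
\]
From now on $u$ is this field. Its law is invariant under all isometries of the plane. We recall that
\begin{equation}\label{bessel}
|J_0(t)|\le\min(1,t^{-1/2}),\qquad J_0(t)=\sqrt{2/(\pi t)}\,\cos(t-\pi/4)+O(t^{-3/2}).
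\end{equation}

The Cameron--Martin space $\mathcal H$ of $u$ consists of the waves
\[
H(x)=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)e^{ix\cdot(\cos\theta,\sin\theta)}d\theta,\qquad \|H\|^2=\frac1{2\pi}\int_{-\pi}^\pi|g|^2<\infty .
\]
For a Borel set $G$ of continuous functions,
\begin{align}
\PP(u\in G)\ge\tfrac12\ &\Longrightarrow\ \PP\big(u\notin G+\{H:\|H\|\le t\}\big)\le e^{-t^2},\label{borell}\\
\PP(u+H\in G)\ge\tfrac12\ &\Longrightarrow\ \PP(u\in G)\ge\tfrac14e^{-\|H\|^2-3\|H\|}.\label{cm}
\end{align}
The first statement is Gaussian isoperimetry \cite{Bor}. The second follows from the Cameron--Martin formula and Chebyshev's inequality, since the logarithm of the density has mean $-\|H\|^2$ and variance $2\|H\|^2$.

\subsection{Engrams}

In \cite{GL}, the connectivity between two selected cells decreases with their distance, so a threshold on connectivity gives a finite range. Accordingly we fix $\ell,r>0$, select the cells where $|u|\ge\ell$, and link two of them if their distance is at most $r$. Put
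\[
Y(z)=Y_u(z)=\sup_{|x-z|\le r/2}|u(x)|.
\]
The set $\{Y\ge\ell\}$ is the union of the closed discs of radius $r/2$ around the selected cells. Two such discs meet exactly when their centres are linked. An \emph{engram} is a connected component of $\{Y\ge\ell\}$. We write $E_0$ for the engram containing the origin, if there is one, and set
\[
\ell_c=\sup\{\ell\ge0:\ \PP(\text{some engram is unbounded})>0\}.
\]

Let $B(x,s)$ denote the closed disc. Every disc of radius $r/2$ contains a point of $(r/2)\mathbb Z^2$. Hence, for $N\ge1$ and any translation-invariant property $\mathcal P$,
\begin{equation}\label{union}
\PP(\text{an engram meeting }B(0,N)\text{ has }\mathcal P)\le CN^2\,\PP(E_0\text{ exists and has }\mathcal P).
\end{equation}
Constants $c,C$ may change from line to line and never depend on $R$ or $N$. ``With high probability'' means with probability tending to one.

\subsection{Shapes and their action}

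A \emph{continuum} is a nonempty compact connected set. We use three standard facts.
\begin{itemize}
\item The continua contained in a closed disc form a compact space for the Hausdorff distance.
\item If a continuum or an engram contains $p$ and a point at distance at least $s$ from $p$, it contains a continuum in $B(p,s)$ joining $p$ to the boundary circle.
\item Either a closed set contains a continuum joining the long sides of a given rectangle, or its complement contains a path crossing the rectangle lengthwise.
\end{itemize}

Let $\len$ be one-dimensional Hausdorff measure. If a continuum $K$ is covered by countably many lines up to a set of zero length, its \emph{action} is
\[
\cS(K)=\sum_{\text{lines }D}\sqrt{\len(K\cap D)}.
\]
Otherwise $\cS(K)=\infty$. In all cases
\begin{equation}\label{diam}
\cS(K)^2\ge\len K\ge\diam K.
\end{equation}
A \emph{network} is a connected union of finitely many segments lying on distinct lines.

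The probability density proportional to $(t(1-t))^{-1/4}$ on $[0,1]$ has a constant potential $1/\kappa$ on $[0,1]$ for the kernel $|s-t|^{-1/2}$, where $\kappa=\sqrt2\,\Gamma(3/4)^2/\pi^{3/2}$; see \cite{Lan} or \cite[(1.9), (1.13)]{MS}. We set
\[
a=\sqrt{\frac\pi2}\,\kappa=\frac{\Gamma(3/4)^2}{\pi},\qquad \alpha_-=a(\ell-\ell_c)^2,\qquad \alpha_+=\chi a(\ell+\ell_c)^2,
\]
where $\chi=\sqrt2$ if $r\ge\pi$, that is, if links span half a wavelength, and $\chi=2\sqrt2$ otherwise.

\part*{Part II. Structural aspects: threshold and action}

We first describe a typical wave. We then compute how much it must be modified to carry an engram of a given shape.

\section{The percolation threshold}

\subsection{Statement}

For $W=Y$ or $W=-Y$, let $\Cr(W,t,L)$ be the event that $\{W\ge t\}\cap B(0,2L)$ contains a continuum of diameter at least $L$.

\begin{theorem}\label{th1}
For every $r>0$ we have $0<\ell_c<\infty$. If $\ell<\ell_c$, there is almost surely an unbounded engram. If $\ell>\ell_c$, then $\PP(\Cr(Y,\ell,R))\to0$ as $R\to\infty$.
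\end{theorem}

The proof is in Appendix 2. It uses the following construction, which is also the starting point of Section 5.

\subsection{Renormalization}

Let $b=10^8$ and $m=10^6=b^{3/4}$. Given $L_0\ge\max(r,1)$, put $L_k=b^kL_0$ and $\Lambda_k=L_k\mathbb Z^2$. For $z\in\Lambda_0$, let $\Theta_0(z)$ be the supremum of $\inf_\gamma W$ over the continua $\gamma\subset B(z,2L_0)$ of diameter at least $L_0$. For $z\in\Lambda_{k+1}$, let
\[
\Theta_{k+1}(z)=\max\big\{\min(\Theta_k(z'),\Theta_k(z'')):\ z',z''\in\Lambda_k\cap B(z,3L_{k+1}),\ |z'-z''|\ge10L_k\big\}.
\]

\begin{lemma}\label{renorm}
There are absolute constants $p_*>0$ and $C_*\ge1$ with the following property. If $0<\eps\le1$, $L_0\ge\max(r,C_*\eps^{-4})$ and $\PP(\Cr(W,t,L_0))\le p_*$, then $\PP(\Theta_k(z)\ge t+\eps)\le b^{-k/4}$ for all $k$ and all $z\in\Lambda_k$.
\end{lemma}

This is proved in Appendix 1.

\subsection{Trees}

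A \emph{tree} of height $0$ is a point. A tree of height $j+1$ is an ordered union of $m$ trees of height $j$, its \emph{children}, with mutual distances at least $10L_j$ and total diameter at most $3L_{j+1}$. A disc of radius $L_j$ meets at most one subtree of height $j$. It therefore contains at most a fraction
\begin{equation}\label{frac}
m^{j-k}=(L_j/L_k)^{3/4}
\end{equation}
of the points of a tree of height $k\ge j$.

The next lemma is deterministic and holds for any continuous function in place of $u$.

\begin{lemma}\label{tree}
Let a continuum $\Xi$ contain $p$ and a point at distance at least $L_k$ from $p$. Suppose that $\Theta_k(z)<t$ for some $z\in\Lambda_k\cap B(p,L_k)$. Then $\Xi\cap B(p,L_k)\cap\{W<t\}$ contains a tree of height $k$, which remains a tree if each of its points is moved by at most $r/2$.
\end{lemma}

\begin{proof}
For $k=0$, the set $\Xi\cap B(p,L_0)\subset B(z,2L_0)$ contains a continuum of diameter at least $L_0$, and $W<t$ somewhere on it.

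To pass from $k$ to $k+1$, choose $p_0,\dots,p_m\in\Xi$ with $|p_i-p|=20iL_k$, and $z_i\in\Lambda_k\cap B(p_i,L_k)$. The $z_i$ lie in $B(z,3L_{k+1})$ and are at least $18L_k$ apart. So at most one of them has $\Theta_k(z_i)\ge t$. Since $\diam\Xi\ge2L_k$, the induction hypothesis applies at $m$ of the points $p_i$. The resulting trees are at least $18L_k$ apart and lie in $B(p,L_{k+1})$. As $r\le L_0$, these margins allow the stated displacements.
\end{proof}

A continuum in $\{W\ge t+\eps\}$ contains no tree in $\{W<t+\eps\}$. Under the hypotheses of Lemma \ref{renorm}, choosing $2L_k\le L<2L_{k+1}$ thus gives
\begin{equation}\label{poly}
\PP\big(\text{a continuum in }\{W\ge t+\eps\}\text{ of diameter at least }L\text{ meets }B(0,4L)\big)\le CL^{-1/4},
\end{equation}
with $C$ depending on $L_0$.

\section{The action of a shape}

\subsection{Statement}

Let $\mathcal F(K,R,\delta)$ be the event that a single engram comes within distance $\delta R$ of every point of $RK$.

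\begin{theorem}\label{th2}
Let $r>0$ and $\ell>\ell_c$.

(a) For every continuum $K$,
\[
\lim_{\delta\to0}\liminf_{R\to\infty}\frac{-\log\PP(\mathcal F(K,R,\delta))}{\sqrt R}\ \ge\ \alpha_-\cS(K).
\]

(b) For every network $K$ and every $\delta>0$,
\[
\limsup_{R\to\infty}\frac{-\log\PP(\mathcal F(K,R,\delta))}{\sqrt R}\ \le\ \alpha_+\cS(K).
\]
Part (b) also holds for the smaller event that $\{Y\ge\ell\}$ contains a continuum within Hausdorff distance $\delta R$ of $RK$.
\end{theorem}

\subsection{Principle: only aligned cells interfere}

By (\ref{borell}), we may write $u$ as a typical wave plus a wave $H$ of controlled norm. By Lemma \ref{tree}, $H$ must be large on trees spread along the engram. We need a lower bound on the norm of such a wave.

Call a compactly supported probability measure $\nu$ \emph{admissible} if $\nu(B(x,s))\le Cs$ for all $x,s$, and only finitely many lines have positive $\nu$-measure. Its \emph{aligned energy} is
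\[
I(\nu)=\sum_{\text{lines }D}\ \iint_{D\times D}|x-y|^{-1/2}\,d\nu(x)\,d\nu(y).
\]
Fix $L_0$ and let $\delta R=L_k$. A \emph{forest} over $\nu$ is a measure $\mu=\sum_i\nu(P_i)\mu_i$. Here $(P_i)$ is a finite Borel partition of the support of $\nu$, and $\mu_i$ is the uniform probability on a tree of height $k$, each point of which is within $4\delta R$ of each point of $RP_i$.

\begin{proposition}\label{align}
Let $\nu$ be admissible. Along any sequence of forests over $\nu$ with $R\to\infty$, $\delta\to0$ and $\delta\ge R^{-1/10}$,
\[
\limsup\ \sqrt R\,\sup_{|f|\le1}\iint f(x)\overline{f(y)}\,J_0(|x-y|)\,d\mu(x)\,d\mu(y)\ \le\ \sqrt{2/\pi}\ I(\nu).
\]
\end{proposition}

Taking absolute values would give the energy of all pairs. The proposition says that the pairs which are not on a common line of positive measure cancel, whatever phases $f$ are chosen. It is proved in Appendix 3.

\subsection{Proof of Theorem \ref{th2}(a)}

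\subsubsection{First step: a bound for each admissible measure}

Fix $\ell_1\in(\ell_c,\ell)$ and an admissible $\nu$ on $K$. We show that, along any sequence with $R\to\infty$ and $\delta\to0$,
\begin{equation}\label{rate}
\liminf\frac{-\log\PP(\mathcal F(K,R,\delta))}{\sqrt R}\ge\sqrt{\frac\pi2}\ \frac{(\ell-\ell_1)^2}{I(\nu)},
\end{equation}
where $1/0=\infty$. By a diagonal argument, the double limit in the theorem then obeys the same bound.

Take $W=Y$. By Theorem \ref{th1} and Lemma \ref{renorm}, we can fix $L_0$ so that $\PP(\Theta_k(z)\ge\ell_1)\le b^{-k/4}$. Increasing $\delta$ enlarges the event, so we may assume $\delta\ge R^{-1/10}$ and $\delta R=L_k$. Let $G$ be the set of continuous functions for which $\Theta_k(z)<\ell_1$ at all $z\in\Lambda_k$ within distance $R$ of $RK$. Then
\[
\PP(u\notin G)\le C\delta^{-2}(\delta R)^{-1/4}\le CR^{-1/40}.
\]

Suppose that $u=v+H$ with $v\in G$ and $H\in\mathcal H$, and that an engram $\Xi$ of $u$ realizes $\mathcal F(K,R,\delta)$. Almost surely $\Xi$ is bounded, hence a continuum. Since $K$ carries $\nu$, it is not a point, so $\diam\Xi\ge2L_k$ far enough along the sequence.

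Partition the support of $\nu$ into sets $P_i$ of diameter at most $\delta$, and choose $p_i\in\Xi$ within $L_k$ of a point of $RP_i$. Lemma \ref{tree}, applied to $v$, gives a tree in $B(p_i,L_k)$ on which $Y_v<\ell_1$ and $Y_u\ge\ell$. Move each of its points by at most $r/2$ to a point where $|u|\ge\ell$. There $|v|<\ell_1$. We obtain a forest $\mu$ over $\nu$ on which $|H|\ge\ell-\ell_1$.

With $f=\overline H/|H|$, the Cauchy--Schwarz inequality in $\mathcal H$ gives
\[
(\ell-\ell_1)^2\le\Big(\int fH\,d\mu\Big)^2\le\|H\|^2\iint f(x)\overline{f(y)}J_0(|x-y|)\,d\mu(x)\,d\mu(y).
\]
Let $s>0$ be smaller than the right side of (\ref{rate}). Proposition \ref{align} holds for every sequence of forests, so eventually every such $H$ has $\|H\|^2>s\sqrt R$. By (\ref{borell}), $\PP(\mathcal F(K,R,\delta))\le e^{-s\sqrt R}$. This proves (\ref{rate}).

\subsubsection{Second step: choice of the measure}

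Let $D_1,\dots,D_p$ be lines with $\lambda_j=\len(K\cap D_j)>0$. By truncating the density of Section 3.3, choose a bounded probability density $\psi$ on $[0,1]$ with
\[
\iint|s-t|^{-1/2}\psi(s)\psi(t)\,ds\,dt\le\kappa^{-1}+\eps .
\]
Orient $D_j$, and let $\tau_j(x)$ be the length of the part of $K\cap D_j$ preceding $x$. This map is $1$-Lipschitz and sends length on $K\cap D_j$ to Lebesgue measure on $[0,\lambda_j]$. The probability measure $\nu_j$ with density $\lambda_j^{-1}\psi(\tau_j/\lambda_j)$ on $K\cap D_j$ therefore has $I(\nu_j)\le(\kappa^{-1}+\eps)\lambda_j^{-1/2}$. The measure
\[
\nu=\frac{\sum_j\sqrt{\lambda_j}\,\nu_j}{\sum_j\sqrt{\lambda_j}}\quad\text{is admissible, and}\quad I(\nu)\le\frac{\kappa^{-1}+\eps}{\sum_j\sqrt{\lambda_j}} .
\]
Letting $\eps\to0$ and $\ell_1\downarrow\ell_c$ in (\ref{rate}), and exhausting the lines, we obtain the lower bound $\alpha_-\sum_D\sqrt{\len(K\cap D)}$.

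It remains to treat the case where this sum is finite and $\cS(K)=\infty$. Then only countably many lines meet $K$ in positive length, and removing them leaves a Borel set $K'$ with $\len K'>0$. By Frostman's lemma \cite[Theorem 8.8]{MatB}, a compact subset of $K'$ carries a probability measure with $\nu(B(x,s))\le Cs$. This measure vanishes on sets of zero length, hence on every line. So $I(\nu)=0$, and (\ref{rate}) gives an infinite rate. \qed

\subsection{Compact families of shapes}

Let $\mathcal K$ be a compact family of continua with $\alpha_-\cS(K)>s$ for all $K\in\mathcal K$. Part (a) and a finite covering of $\mathcal K$ give
\begin{equation}\label{compact}
\PP\big(RK\subset\{Y\ge\ell\}\text{ for some }K\in\mathcal K\big)=o(e^{-s\sqrt R}).
\end{equation}
If $\diam E_0\ge R$, then $E_0\cap B(0,R)$ contains a continuum of diameter at least $R$. By (\ref{diam}) and (\ref{compact}),
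\begin{equation}\label{upper}
\PP(\diam E_0\ge R)\le e^{-(\alpha_--o(1))\sqrt R}.
\end{equation}

\subsection{Proof of Theorem \ref{th2}(b)}

The following wave is built in Appendix 4, with one beam for each segment.

\begin{proposition}\label{beam}
Let $K$ be a network and $\eps>0$. For large $R$ there is $H\in\mathcal H$ such that $\|H\|^2\le(\chi a\cS(K)+\eps)\sqrt R$ and $Y_H\ge1$ at all points within $3R^{1/4}$ of $RK$.
\end{proposition}

Fix $\ell_1>\ell_c$ and tile the plane by closed squares of side $R^{1/4}$. Consider the rectangles made of two adjacent squares, at least one of which meets $RK$. By (\ref{union}) and (\ref{upper}) at level $\ell_1$, with high probability all of them are crossed lengthwise by paths in $\{Y<\ell_1\}$.

The squares meeting $RK$ are connected through their sides, and in each of them the horizontal crossings meet the vertical ones. The union of the paths is thus a continuum within Hausdorff distance $3R^{1/4}$ of $RK$. On it,
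\[
Y_{u+(\ell+\ell_1)H}\ge(\ell+\ell_1)Y_H-Y_u\ge\ell .
\]
Apply (\ref{cm}) to the shift $(\ell+\ell_1)H$, then let $\eps\to0$ and $\ell_1\downarrow\ell_c$. \qed

\part*{Part III. Large engrams and associated signals}

We now apply the action to engrams whose shape is not prescribed.

\section{The shape of a large engram}

\begin{theorem}\label{th3}
Let $r>0$ and $\ell>\ell_c$. Then
\[
e^{-(\alpha_++o(1))\sqrt R}\le\PP(\diam E_0\ge R)\le e^{-(\alpha_--o(1))\sqrt R}.
\]
As $R\to\infty$, the laws of $E_0/R$ conditioned on $\diam E_0\ge R$ are tight for the Hausdorff distance. Every limit law is supported on continua $K$ with
\[
\diam K\ge1\qquad\text{and}\qquad\cS(K)\le\alpha_+/\alpha_- .
\]
In particular, $K$ has finite length and is covered, up to zero length, by countably many straight lines. One of them carries at least a fraction $(\alpha_-/\alpha_+)^2$ of this length.
\end{theorem}

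\begin{proof}
The upper bound is (\ref{upper}). For the lower bound, apply Theorem \ref{th2}(b) to a segment of length $1+3\delta$, use (\ref{union}), and let $\delta\to0$.

If $\alpha_-\sqrt M>\alpha_+$, these bounds show that the conditional probability of $E_0/R\subset B(0,M)$ tends to one. This gives tightness. If $\alpha_-\cS(K)>\alpha_+$, Theorem \ref{th2}(a) gives an open neighbourhood of $K$ whose conditional probability tends to zero. So $K$ is not in the support of any limit law.

Finally, let $\lambda$ be the largest length that $K$ has on one line. Then $\len K\le\sqrt\lambda\,\cS(K)$, so $\lambda/\len K\ge\len K/\cS(K)^2\ge(\alpha_-/\alpha_+)^2$.
\end{proof}

For fixed $r\ge\pi$, the ratio $\alpha_+/\alpha_-$ tends to $\sqrt2$ as $\ell\to\infty$. The guaranteed fraction on a single line then tends to one half.

\section{The longest engrams of a typical sheet}

\begin{theorem}\label{th4}
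Let $r>0$, $\ell>\ell_c$, $\eps>0$ and $R=(\log N)^2$. Each of the following holds with high probability as $N\to\infty$.

(a) Every engram meeting $B(0,N)$ is within Hausdorff distance $\eps R$ of a set $RK$, where $K$ is a continuum with $\cS(K)\le2/\alpha_-$.

(b) For a given network $K$ with $\cS(K)<2/\alpha_+$, the set $\{Y\ge\ell\}\cap B(0,N)$ contains a continuum within Hausdorff distance $\eps R$ of a translate of $RK$.

(c) The largest diameter of an engram meeting $B(0,N)$ lies between $(4\alpha_+^{-2}-\eps)R$ and $(4\alpha_-^{-2}+\eps)R$.
\end{theorem}

\begin{proof}
(a) Choose $M$ with $\alpha_-\sqrt M>2$. By (\ref{upper}), $\PP(\diam E_0\ge MR)=o(N^{-2})$. The continua in $B(0,M)$ at distance at least $\eps$ from $\{\cS\le2/\alpha_-\}$ form a compact family. By (\ref{compact}), $E_0/R$ belongs to it with probability $o(N^{-2})$. Conclude with (\ref{union}).

(b) Choose $\beta,\eta>0$ so that $\alpha_+\cS(K)<2-3\beta$ when $\alpha_+$ is evaluated at level $\ell+2\eta$. Let $z$ range over $N^\beta\mathbb Z^2\cap B(0,N/2)$. The Jacobi--Anger expansion gives
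\[
u(z+x)=\sum_{n\in\mathbb Z}\xi_n(z)J_n(|x|)e^{in\arg x}.
\]
For each $z$ the $\xi_n(z)$ are independent standard complex Gaussian variables. By Landau's bound \cite{Lau},
\[
|\EE\,\xi_n(z)\overline{\xi_{n'}(z')}|=|J_{n-n'}(|z-z'|)|\le|z-z'|^{-1/3}.
\]
Let $u_z$ be the sum restricted to $|n|\le R^2$. Since $|J_n(t)|\le(t/2)^{|n|}/|n|!$, the expected supremum of the remainder on $B(0,CR)$ is at most $e^{-R^2}$ for large $N$. Outside an event of probability $o(N^{-2})$, all the remainders are thus smaller than $\eta$ there.

Let $A_z$ be the event that $\{Y_{u_z}\ge\ell+\eta\}$ contains a continuum within Hausdorff distance $\eps R$ of $RK$. By Theorem \ref{th2}(b), these events have a common probability $p\ge N^{-2+3\beta}$ for large $N$. The expected number that occur tends to infinity.

For $z\ne z'$, the coefficient vectors of $u_z$ and $u_{z'}$ have a cross-covariance of norm $\rho\le CR^2N^{-\beta/3}$. Gaussian hypercontractivity \cite[Chapter 5]{Jan} gives $\EE[fg]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ for functions $f$ and $g$ of these two vectors. Hence
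\[
\PP(A_z\cap A_{z'})\le p^{2/(1+\rho)}=(1+o(1))p^2 .
\]
By Chebyshev's inequality, some $A_z$ occurs with high probability.

(c) Use (a) with (\ref{diam}), and (b) with a segment, both with a smaller $\eps$.
\end{proof}

\section{Generalization: $n$ associated signals}

In \cite{GL}, signals presented at close times have their selected cells bound together. We model this by $n$ independent copies $u_1,\dots,u_n$ of the wave, with $Y=\max_iY_{u_i}$ and threshold $\ell_c(n)$.

\begin{theorem}\label{th5}
For fixed $n$, Theorems \ref{th1}--\ref{th4} hold for this $Y$, with $\ell_c(n)$ in place of $\ell_c$. For fixed $r$, we have $\ell_c(n)=\sqrt{\log n}+O(1)$.
\end{theorem}

\begin{proof}
In Appendix 1, the gradient sums run also over $i$, and different copies are uncorrelated. Lemmas \ref{renorm} and \ref{gauss} hold with the same constants, and Appendix 2 is unchanged.

In Section 5.3 the shift is $(H_1,\dots,H_n)$, and at each point of the forest some $|H_i|$ is at least $\ell-\ell_1$. Test against $(f_1,\dots,f_n)$, with one nonzero component at each point. The kernel is then multiplied by $\sum_if_i(x)\overline{f_i(y)}$. This has modulus at most one, and Lemma \ref{orth} applies to each term, so the proof of Proposition \ref{align} goes through. In Section 5.5 we shift only $u_1$, and in Section 7 we truncate each copy.

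For the last claim take $\eps=1$ and $L_0=\max(r,C_*)$. By (\ref{borell}) and $|H|\le\|H\|$, we have $\PP(\Cr(Y,t,L_0))\le ne^{-(t-C)^2}$ for $t\ge C$. This is at most $p_*$ for $t=\sqrt{\log n}+C'$, and (\ref{poly}) gives $\ell_c(n)\le t+1$. Testing the points of $(r/2)\mathbb Z^2$ gives $\PP(\Cr(-Y,-t,L_0))\le C(1-e^{-t^2})^n$. This is at most $p_*$ for $t=\sqrt{\log n}-1$ and large $n$, and the criterion of Appendix 2.1 gives $\ell_c(n)\ge t-1$.
\end{proof}

At a high level $\ell$, an unbounded engram thus appears once $e^{\ell^2+O(\ell)}$ independent signals have been associated.

\section{Conclusion}

In the planar Gaussian model, and at every level above the threshold, large engrams are branched lines in a precise sense: their scaling limits have all their length on straight lines. This geometry comes from the wave alone, through the cancellation in Proposition \ref{align}.

Some questions remain. The constants $\alpha_-$ and $\alpha_+$ do not match. We have shown that branched networks have a cost of the same order as segments and occur in a typical sheet, but not whether the limit in Theorem \ref{th3} branches or is a single segment. Finally, the results do not cover damped waves, three-dimensional tissue, or the self-consistent problem raised in \cite{GL}, in which the engram modifies the wave that writes it.

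\section*{Appendix 1 Gaussian estimates and renormalization}

\subsection*{1.1 Decoupling and concentration}

Call a real functional $\Theta$ \emph{Lipschitz on} a compact set $D$ if $|\Theta(u)-\Theta(v)|\le\sup_D|u-v|$ for all locally bounded $u,v$.

\begin{lemma}\label{gauss}
(a) If $\Theta$ and $\Theta'$ are Lipschitz on sets at distance at least $d$, then
\[
\PP(\Theta\ge t,\ \Theta'\ge t)\le\PP(\Theta\ge t-\eps)\,\PP(\Theta'\ge t-\eps)+\eps^{-2}d^{-1/2}.
\]
(b) Let $\Theta$ be Lipschitz on $D$, and let $\bar\Theta$ be the average of $\Theta(u(\cdot+v))$ over $v\in\{1,\dots,n\}^2$, with $n\ge2$. If $M$ is a median of $\bar\Theta$, then for all $\eps,q>0$,
\[
\PP(|\bar\Theta-M|>\eps)\le C_{\eps,q}(\log n)^{-q},
\]
uniformly in $\Theta$ and $D$.
\end{lemma}

\begin{proof}
Replace $u$ by the step function defined by its values on $p^{-1}\mathbb Z^2$, with $p$ an integer. The covariance and variance bounds below pass to the limit $p\to\infty$. The relevant values form a finite Gaussian vector $X$. It is nondegenerate, because the functions $\theta\mapsto e^{ix\cdot(\cos\theta,\sin\theta)}$ are linearly independent for distinct $x$.

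Write $\nabla_x$ for the gradient in $u(x)\in\mathbb R^2$, so that $\sum_x|\nabla_x\Theta|\le1$ almost surely. Let $X^s=sX+\sqrt{1-s^2}X'$, with $X'$ an independent copy. The Gaussian covariance formula \cite[(2.3)]{Mui} reads
\[
\operatorname{Cov}(f,g)=\frac12\int_0^1\sum_{x,y}J_0(|x-y|)\,\EE\big[\nabla_xf(X)\cdot\nabla_yg(X^s)\big]ds .
\]
For (a), apply it to $\phi(\Theta)$ and $\phi(\Theta')$, where $\phi$ is $0$ below $t-\eps$, is $1$ above $t$, and is linear in between.

For (b), tile the plane by squares $Q$ of side $\lfloor\sqrt n\rfloor$ and put $w_Q=\sum_{x\in Q}|\nabla_x\bar\Theta|$. Then $\sum_Qw_Q\le1$. Each point lies in at most $n$ integer translates of $Q$, so stationarity gives $\EE w_Q\le1/n$.

Let $\phi$ be $C^1$ with a derivative of polynomial growth, and put $G=|\phi'(\bar\Theta)|$. In the formula for $\operatorname{Var}\phi(\bar\Theta)$, pairs of squares that do not touch contribute at most $Cn^{-1/4}\EE G^2$. For the other pairs, hypercontractivity and H\"older's inequality give
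\begin{gather*}
\EE\big[(Gw_Q)(X)\,(Gw_{Q'})(X^s)\big]\le\|Gw_Q\|_{1+s}\|Gw_{Q'}\|_{1+s},\\
\|Gw_Q\|_{1+s}^2\le\EE[G^2w_Q]\,(\EE w_Q)^{(1-s)/(1+s)}.
\end{gather*}
Their sum is at most $9n^{-(1-s)/2}\EE G^2$. Integrating in $s$,
\[
\operatorname{Var}\phi(\bar\Theta)\le\frac C{\log n}\,\EE\,\phi'(\bar\Theta)^2 .
\]
Taking $\phi(t)=t$ gives $\EE(\bar\Theta-M)^2\le C/\log n$. For $\phi(t)=(t-M)_+^k$ with $k\ge2$, the variable $\phi(\bar\Theta)$ vanishes with probability at least $1/2$, so its variance is at least half its second moment. Induction gives $\EE(\bar\Theta-M)_+^{2k}\le C_k(\log n)^{-k}$. The same holds for $-\Theta$, and Markov's inequality concludes.
\end{proof}

\subsection*{1.2 Proof of Lemma \ref{renorm}}

By induction, $\Theta_k(z)$ is Lipschitz on $B(z,4L_k+r/2)$. The two discs attached to a pair $z',z''$ in the definition of $\Theta_{k+1}$ are at least $L_k$ apart, and there are at most $A=(7b)^4$ pairs. Put $p_k=\PP(\Theta_k(0)\ge t+\eps(1-2^{-k}))$. By compactness $p_0=\PP(\Cr(W,t,L_0))$, and by Lemma \ref{gauss}(a),
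\[
p_{k+1}\le A\big(p_k^2+4^{k+1}\eps^{-2}L_k^{-1/2}\big).
\]
Take $p_*=b^{-1/4}/(2A)$ and $C_*=256A^4b$. If $p_k\le b^{-(k+1)/4}/(2A)$, each of the two terms on the right, including its factor $A$, is at most $b^{-(k+2)/4}/(4A)$. The bound on $p_k$ therefore holds for all $k$. \qed

\section*{Appendix 2 Proof of Theorem \ref{th1}}

\subsection*{2.1 A criterion, and non-triviality of the threshold}

Suppose that Lemma \ref{renorm} applies to $W=-Y$ at level $-t$. By (\ref{poly}) and the Borel--Cantelli lemma, almost surely the rectangles $[0,2^{k+1}]\times[0,2^k]$ and $[0,2^k]\times[0,2^{k+1}]$ are crossed lengthwise in $\{Y>t-\eps\}$ for all large $k$. These crossings join up. So $\{Y\ge t-\eps\}$ almost surely has an unbounded component.

Take $t=2\eps$ and $L_0=C_*\eps^{-4}$, with $\eps$ small. If $Y\le2\eps$ somewhere in $B(0,2L_0)$, then $|u|\le2\eps$ on one of $O(\eps^{-8})$ discs of radius $r/4$ centred on $(r/4)\mathbb Z^2$. The values at five fixed points of such a disc have a bounded joint density. Hence $\PP(\Cr(-Y,-2\eps,L_0))=O(\eps^{-8}\eps^{10})$, and the criterion gives $\ell_c>0$.

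For $W=Y$, $\eps=1$ and $L_0=\max(r,C_*)$, Lemma \ref{renorm} applies when $t$ is large. Then (\ref{poly}) gives $\ell_c<\infty$.

\subsection*{2.2 Sharpness}

We prove the following claim. \emph{If $\limsup_R\PP(\Cr(Y,\ell,R))>0$, then for every $\eps\in(0,1)$ the set $\{Y\ge\ell-5\eps\}$ almost surely has an unbounded component.} The hypothesis holds at every level below $\ell_c$, so the claim gives both remaining assertions of the theorem. We work along a sequence of $R$ on which the probability stays bounded below.

\paragraph{First step: an elongated path.}
The width of a compact set in the direction $e$ is $\max x\cdot e-\min x\cdot e$, and its diameter is its largest width. For nonempty compact sets $A,A'$,
\begin{equation}\label{width}
\max(\diam A,\diam A')\ge\text{smallest width of }A\cup A'.
\end{equation}
Indeed, if their support functions never agree, one convex hull contains the other. If they agree at $e$, the set with the larger support function at $-e$ has the same width as the union in the direction $e$.

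With high probability $|\nabla u|\le R$ on $B(0,4R)$, so that $Y$ is $R$-Lipschitz on $B(0,3R)$. On $\Cr(Y,\ell,R)$, the set $\{Y\ge\ell-\eps\}\cap B(0,3R)$ then contains a self-avoiding path of the lattice $\frac{\eps}{10R}\mathbb Z^2$ with diameter at least $R/2$. It has at most $CR^4$ edges.

Cut this path into two halves, keep the half of larger diameter, and repeat. After at most $10\log R$ steps one edge remains. By (\ref{width}), the loss of diameter at each step is at most the gap between the largest and smallest widths. So for some subpath this gap is at least $R/(30\log R)$.

Put $\eta=R/(1000\log R)$. Given unit vectors $e_1,e_2$ and numbers $a_1,a_2,w$, let $\mathcal C(s)$ be the family of paths of diameter at most $6R$ on which
\[
x\cdot e_1\text{ stays in }[a_1+s,\ a_1+w-s],\qquad x\cdot e_2\text{ covers }[a_2-s,\ a_2+w+\eta+s].
\]
Approximate the directions of smallest and largest width of our subpath by $e_1$ and $e_2$, taken in a net of mesh $\eta/(3R)$. The widths change by at most $2\eta$, and the gap exceeds $30\eta$. The subpath thus belongs to $\mathcal C(\eta)$ for some $a_1,a_2,w\in\eta\mathbb Z\cap[-7R,7R]$. There are $O((\log R)^5)$ choices of parameters. Hence, for one deterministic choice, $\{Y\ge\ell-\eps\}$ contains a path of $\mathcal C(\eta)$ with probability at least $(\log R)^{-6}$. Necessarily $e_1\ne\pm e_2$, so the paths of $\mathcal C(0)$ stay in a bounded set.

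\paragraph{Second step: the path is likely at a lower level.}
Let $\Theta^s=\sup_{\gamma\in\mathcal C(s)}\inf_\gamma Y$. Average $\Theta^{\eta/2}$ as in Lemma \ref{gauss}(b), with $n=\lfloor\sqrt R\rfloor$. The translations are shorter than $\eta/2$, so $\Theta^\eta\le\bar\Theta\le\Theta^0$. The lemma, with $q=7$, shows first that the median of $\bar\Theta$ is at least $\ell-2\eps$. It then shows that $\{Y>\ell-4\eps\}$ contains a path of $\mathcal C(0)$ with probability $1-O((\log R)^{-7})$.

\paragraph{Third step: gluing.}
Use the coordinates $x_i=x\cdot e_i$. The law of $Y$ is invariant under translations and under the reflection exchanging $e_1$ and $e_2$. By a union bound, with high probability $\{Y>\ell-4\eps\}$ contains, for every $|j|\le(\log R)^2$, two paths of diameter at most $6R$:
\begin{itemize}
\item a path $h_j$ on which $x_1\in[0,w]$ and $x_2$ covers $[j\eta,(j+1)\eta+w]$;
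\item a path $v_j$ on which $x_2\in[(j+1)\eta,(j+1)\eta+w]$ and $x_1$ covers $[0,w]$.
\end{itemize}
The path $v_j$ meets $h_j$ and $h_{j+1}$, since it crosses a parallelogram that they cross the other way. The union is path connected, lies in $\{|x_1|\le7R\}$, and contains points with $x_2\ge cR\log R$ and with $x_2\le-cR\log R$. It therefore crosses a fixed $200R\times14R$ rectangle lengthwise.

By invariance, any given rectangle of this size is crossed with high probability. Crossings of four of them, placed along the sides of a square of side $200R$, surround its central square of side $172R$. A bounded number of central squares cover $B(0,2000R)$. Hence $\PP(\Cr(-Y,-\ell+4\eps,1000R))\to0$, and the criterion of Appendix 2.1 proves the claim. \qed

\section*{Appendix 3 Proof of Proposition \ref{align}}

Let $\tilde\mu$ be the image of $\mu$ under $x\mapsto x/R$. Then $\tilde\mu\to\nu$ weakly, and $\tilde\mu(B(x,s))\le Cs$ for $s\ge\delta$. For $s\le\delta$, the rescaled trees meeting $B(x,s)$ have total weight at most $C\delta$. With (\ref{frac}) this gives
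\begin{equation}\label{frost}
\tilde\mu(B(x,s))\le Cs^{3/4}\qquad(s\ge1/R).
\end{equation}

\subsection*{3.1 Cancellation between regions that are not aligned}

\begin{lemma}\label{orth}
Let $Q,Q'$ be disjoint compact sets such that every line meeting both has $\nu$-measure zero. Along the sequence of Proposition \ref{align},
\[
\sup_{|f|,|g|\le1}\Big|\int_{RQ}\int_{RQ'}f(x)g(y)e^{i|x-y|}\,d\mu(y)\,d\mu(x)\Big|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Extend $f$ and $g$ by zero. Draw $x$ and $y$ independently from $\mu$, each together with its tree. Let $\mathcal A$ be the event that the tree of $x$ meets $RQ$ and the tree of $y$ meets $RQ'$. In this proof, $\mathbf E$ and $\mathbf P$ refer to this sampling and are restricted to $\mathcal A$, without normalization. On $\mathcal A$, distances between the convex hulls of the two trees lie in $[cR,CR]$. All estimates are uniform in $f$ and $g$.

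Let $w_j$ and $v_j$ be the subtrees of height $j$ containing $x$ and $y$. For a subtree $v$, put
\[
F(x,v)=\frac1{\#v}\sum_{y'\in v}g(y')e^{i|x-y'|},\qquad F_j=F(x,v_j).
\]
Given $x$ and the two trees, $F_k,F_{k-1},\dots,F_0$ is a martingale bounded by one. The integral in the lemma has modulus at most $\mathbf E|F_k|$.

\medskip\noindent\emph{First step: complementary scales.}
For $x',x''$ in the tree of $x$ and $y',y''$ in the tree of $y$, let
\[
\Delta=|x'-y'|-|x''-y'|-|x'-y''|+|x''-y''| .
\]
Let $e$ be a unit normal to $x-y$. The mixed Hessian of $|x-y|$ is $-e\otimes e/|x-y|$, and the trees have diameter at most $3\delta R$. Hence
\begin{equation}\label{hess}
\Delta=-\frac{((x''-x')\cdot e)\,((y''-y')\cdot e)}{|x-y|}+O\Big(\delta\,\frac{|x''-x'|\,|y''-y'|}R\Big).
\end{equation}
In particular $|\Delta|\le C_1|x''-x'||y''-y'|/R$. Let $n$ be the largest integer with $9C_1L_0L_n\le R$, and let $\mathcal J$ be the set of integers in $[n/3,2n/3]$. For large $R$ these are less than $k$, because $L_k\ge R^{9/10}$. For $j\in\mathcal J$ we have $L_jL_{n-j}\ge cR$, and $|\Delta|\le1$ whenever $x',x''\in w_{n-j}$ and $y',y''\in v_j$.

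For a subtree $v$ of height $j\ge1$, let $d(v)$ be the vector from the first point of its first child to the first point of its second child. Then $cL_j\le|d(v)|\le3L_j$. Fix a small $\eps>0$. Call $j\in\mathcal J$ \emph{transverse} if both $d(v_j)$ and $d(w_{n-j})$ make an angle at least $\eps$ with the line $xy$.

\medskip\noindent\emph{Second step: the martingale is small at transverse scales.}
We claim that
\begin{equation}\label{avg}
\frac1{\#\mathcal J}\sum_{j\in\mathcal J}\mathbf E\big[|F_j|\,\mathbf 1_{j\text{ transverse}}\big]\longrightarrow0 .
\end{equation}
Fix an integer $q$, large in terms of $\eps$, and write $v=v_j$, $w=w_{n-j}$. For $s=1,2$, let $y^s$ be the first point of the $s$-th child of $v$, and let $v^s$ be the subtree of height $j-q$ containing it. Define $w^s$, of height $n-j-q$, in the same way. For $x'\in w$ put
\[
\zeta(x')=\max_{s=1,2}|F(x',v^s)-F(x',v)| .
\]
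If $x',x''\in w$ and $y',y''\in v^s$, then $|\Delta|\le b^{-q}$. So moving from $x'$ to $x''$ multiplies all terms of $F(\cdot,v^s)$ by nearly the same phase. It follows that, for $s=1,2$,
\begin{equation}\label{phase}
\big|F(x'',v)-e^{i(|x''-y^s|-|x'-y^s|)}F(x',v)\big|\le b^{-q}+\zeta(x')+\zeta(x'').
\end{equation}

Take any $x^1\in w^1$ and $x^2\in w^2$, and let $\Delta$ refer to $x^1,x^2,y^1,y^2$. Comparing (\ref{phase}) for $s=1$ and $s=2$ gives
\[
|F(x^1,v)|\,|e^{i\Delta}-1|\le2\big(b^{-q}+\zeta(x^1)+\zeta(x^2)\big).
\]
Now $x^2-x^1=d(w)+O(b^{-q}L_{n-j})$. If $j$ is transverse and $R$ is large, (\ref{hess}) therefore gives $c\eps^2\le|\Delta|\le1$. Using (\ref{phase}) once more, to pass from $x^1$ to $x$, we get
\[
|F_j|\,\mathbf 1_{j\text{ transverse}}\le C\eps^{-2}\big(b^{-q}+\zeta(x)+\zeta(x^1)+\zeta(x^2)\big).
\]
Average this over $x^1\in w^1$ and $x^2\in w^2$. Given $w$ and $v$, the points $x$ and $y$ are independent and uniform on them. Each $w^s$ is a fraction $m^{-q}$ of $w$, and each $v^s$ is a fraction $m^{-q}$ of $v$. Hence
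\[
\mathbf E\big[|F_j|\,\mathbf 1_{j\text{ transverse}}\big]\le C\eps^{-2}\big(b^{-q}+m^{2q}\,\mathbf E|F_{j-q}-F_j|\big).
\]
Martingale increments are orthogonal, so $\sum_{j\in\mathcal J}\mathbf E|F_{j-q}-F_j|^2\le q$. The left side of (\ref{avg}) is thus at most
\[
C\eps^{-2}\big(b^{-q}+m^{2q}\sqrt{q/\#\mathcal J}\big).
\]
Letting $R\to\infty$ and then $q\to\infty$ proves (\ref{avg}).

\medskip\noindent\emph{Third step: transverse scales are frequent.}
Let $\mathcal B$ be the event that fewer than a third of the $j\in\mathcal J$ are transverse. On $\mathcal B$, the line $xy$ is within angle $\eps$ of more than a third of the vectors $d(w_{n-j})$, or of more than a third of the vectors $d(v_j)$.

Consider the first case and condition on $x$ and its tree, which determine the vectors $d(w_{n-j})$. Three directions with the stated property cannot be pairwise more than $2\eps$ apart. So $y/R$ lies in one of at most two strips, determined by the conditioning, which have width $C\eps$ and contain $x/R$. The second case is symmetric. Therefore
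\[
\mathbf P(\mathcal B)\le4\sup_\Sigma\tilde\mu(\Sigma),
\]
where $\Sigma$ runs over strips of width $C\eps$ that meet the $3\delta$-neighbourhoods of both $Q$ and $Q'$.

This supremum tends to zero when $R\to\infty$ and then $\eps\to0$. Otherwise a sequence of strips of mass at least $c>0$ would converge to a line meeting $Q$ and $Q'$. By weak convergence, every closed neighbourhood of this line would have $\nu$-measure at least $c$. So would the line, contrary to the hypothesis.

\medskip\noindent\emph{Fourth step: stopping.}
Fix $\beta>0$. Stop the martingale at the first $j\in\mathcal J$, in decreasing order, with $|F_j|\le\beta$, and at $j=0$ if there is none. Optional stopping gives
\begin{align*}
\mathbf E|F_k|&\le\beta+\mathbf P\big(|F_j|>\beta\text{ for all }j\in\mathcal J\big)\\
&\le\beta+\mathbf P(\mathcal B)+\frac3{\beta\,\#\mathcal J}\sum_{j\in\mathcal J}\mathbf E\big[|F_j|\,\mathbf 1_{j\text{ transverse}}\big].
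\end{align*}
Let $R\to\infty$, then $\eps\to0$, then $\beta\to0$.
\end{proof}

\subsection*{3.2 End of the proof}

Work in the rescaled variables, where the kernel is $\sqrt R\,J_0(R|x-y|)$. Let $Z\subset\mathbb R^4$ be the union of the diagonal and of the sets $D\times D$, over the finitely many lines with $\nu(D)>0$. Tile the plane by squares of side $h$.

If the closure of a product $Q\times Q'$ of squares misses $Z$, the closures of $Q$ and $Q'$ satisfy the hypothesis of Lemma \ref{orth}. By (\ref{bessel}), the kernel there equals
\[
\sqrt{2/\pi}\,|x-y|^{-1/2}\cos(R|x-y|-\pi/4)+o(1).
\]
The factor $|x-y|^{-1/2}$ is there a uniform limit of finite sums of products of a function of $x$ and a function of $y$. By the lemma and its complex conjugate, each of these finitely many products contributes $o(1)$.

The other products lie in the closed $2h$-neighbourhood $Z_h$ of $Z$, where we take absolute values. By (\ref{bessel}) and (\ref{frost}), the pairs with $|x-y|\le\tau$ contribute at most $C(\tau^{1/4}+R^{-1/4})$. On the closed set $Z_h\cap\{|x-y|\ge\tau\}$ we use (\ref{bessel}) and weak convergence. Letting $\tau\to0$, the upper limit in the proposition is at most
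\[
\sqrt{2/\pi}\iint_{Z_h}|x-y|^{-1/2}d\nu(x)\,d\nu(y).
\]
The integrand is $\nu\otimes\nu$-integrable, $Z$ is closed, and the diagonal has measure zero. As $h\to0$, this tends to $\sqrt{2/\pi}\,I(\nu)$. \qed

\section*{Appendix 4 Proof of Proposition \ref{beam}}

Let $K$ consist of segments $\sigma_j$ of length $\lambda_j$, on lines $D_j$ with unit directions $e_j$. Parallel lines receive the same direction. A \emph{junction} of $\sigma_j$ is a point of $\sigma_j$ lying on another $D_i$. There are finitely many junctions.

The distinct functions among the $e^{\pm ie_j\cdot x}$ are linearly independent on a disc. We can therefore fix $M>1$, depending only on $K$ and $r$, with this property: any combination of them with a coefficient of modulus at least $M/3$ reaches modulus $2$ on $B(0,r/2)$.

\subsection*{4.1 One beam}

Use orthonormal coordinates $(x,y)$ in which $D_j$ is the first axis. For a function $\psi$ on this axis, write $U\psi=\psi*|\cdot|^{-1/2}$. For any $\eps'>0$ there is a smooth, compactly supported $\psi\ge0$ with
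\[
U\psi>1\text{ on }\sigma_j,\qquad U\psi>M\text{ at the junctions},\qquad\int\psi\,U\psi\le\kappa\sqrt{\lambda_j}+\eps' .
\]
Indeed, the measure of Section 3.3, scaled to have potential one on a segment of length $\lambda$, has energy $\kappa\sqrt\lambda$. Take a segment slightly longer than $\sigma_j$, multiply by a constant slightly above one, and mollify. Then add at each junction a bump of width $s$ and mass $2M\sqrt s$. Its energy is $O(M^2\sqrt s)$, and the cross terms also vanish as $s\to0$.

Define the Schwartz function $G(\xi)=2\sqrt\pi\int\psi(s)e^{is\xi^2/2}ds$, and put
\[
A_j(t,\eta)=\frac1{2\pi}\int G(\xi)e^{i(\eta\xi-t\xi^2/2)}d\xi .
\]
The Fresnel integral gives
\[
A_j(t,0)=\sqrt2\int\psi(s)\,|t-s|^{-1/2}e^{-i\frac\pi4\operatorname{sgn}(t-s)}ds .
\]
Consequently
\[
\operatorname{Re}A_j(t,0)=U\psi(t),\qquad\frac1{2\pi}\int|G|^2=2\sqrt\pi\int\psi(t)A_j(t,0)\,dt=2\sqrt\pi\int\psi\,U\psi .
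\]
Multiply $G$ by a wide smooth cut-off of compact support with values in $[0,1]$. This does not increase its norm and changes $A_j$ uniformly little. So $|A_j(t,0)|>1$ still holds on $\sigma_j$, and $|A_j(t,0)|>M$ near its junctions.

The beam is
\[
V_j(x,y)=\frac{\sqrt R}{2\pi}\int G(\sqrt R\,\theta)\,e^{i(x\cos\theta+y\sin\theta)}d\theta .
\]
Since $2\sqrt\pi\,\kappa=2\sqrt2\,a$, we have $\|V_j\|^2\le(2\sqrt2\,a\sqrt{\lambda_j}+C\eps')\sqrt R$. Substituting $\theta=\xi/\sqrt R$ gives, uniformly for $|x|,|y|\le CR$,
\begin{equation}\label{parax}
V_j(x,y)=e^{ix}A_j\big(x/R,\ y/\sqrt R\big)+O(R^{-1/2}).
\end{equation}
The function $A_j$ is Lipschitz, and it tends to zero as $|\eta|\to\infty$, locally uniformly in $t$.

\subsection*{4.2 The sum of the beams}

If $r<\pi$, put $H_j=V_j$. If $r\ge\pi$, put $H_j=\operatorname{Re}V_j$. This halves the squared norm, since $V_j$ and $\overline{V_j}$ have disjoint angular supports. Let $H=\sum_jH_j$.

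For large $R$, beams on non-parallel lines have disjoint angular supports. For two parallel lines at distance $d>0$, the inner product is $\sqrt R$ times an integral in $\xi$ containing the factor $e^{\pm id\sqrt R\,\xi}$. It is $o(\sqrt R)$ by the Riemann--Lebesgue lemma. Taking $\eps'$ small gives $\|H\|^2\le(\chi a\cS(K)+\eps)\sqrt R$.

Now let $z$ be within $3R^{1/4}$ of $Rp$, with $p\in\sigma_j$. By (\ref{parax}), on $B(z,r/2)$ each beam equals a plane wave along its own line, up to $o(1)$. The amplitude of $V_j$ is $|A_j(p,0)|+o(1)$. That of another beam is $o(1)$ as long as $p$ stays away from its line, which is always the case for parallel lines.

If $p$ lies outside fixed small neighbourhoods of the junctions, then $H=H_j+o(1)$ on the disc, and $Y_H(z)=|A_j(p,0)|+o(1)$. For $H_j=\operatorname{Re}V_j$ this uses $r\ge\pi$, so that the disc meets a crest or a trough. If $p$ lies in one of these neighbourhoods, the plane wave of direction $e_j$ has a coefficient of modulus at least $M/2-o(1)$ in $H$. The choice of $M$ then gives $Y_H(z)\ge2-o(1)$. All errors are uniform in $z$, so $Y_H\ge1$ on the required set for large $R$. \qed

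\end{document}
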